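# Shelf Life of Information in Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the value of an observation depends on its own age, and when an observation is too old to be worth sending. We use the model of Soleymani, Baras, and Johansson, with bounded i.i.d. processing delays, positive definite weights, and a long-run average loss. For decoupled plants, which include scalar plants and multidimensional integrators $A=I$, we prove that the value of information at a fixed estimation mismatch is nonincreasing in the age. We also prove that, for these plants, the rule "send on arrival or never" is optimal for all prices and delay laws exactly when the spectral radius is at most one. For integrators, we obtain the optimal trigger in closed form as the transmission price tends to infinity, and find a sharp shelf life. In dimension one, a possible delay $j$ keeps a nonvanishing share of the transmissions if $\mathsf E(j-\tau)^+<2$ and loses it if $\mathsf E(j-\tau)^+>2$, where $\tau$ is the processing delay. In the same limit, a stable scalar plant uses only the shortest delay, and an unstable one uses every possible delay.

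## 1 Introduction

This paper deals with networked control loops whose sensors need a random amount of time to process a measurement. A camera on a remotely driven vehicle, for instance, may return a position almost at once or only after many sampling periods. When packets are costly, an event trigger that receives a late result must decide whether to send it, keep it for later, or wait for a fresher one.

Two metrics bear on this decision: the *age of information* [2] and the *value of information* [3]. Soleymani, Baras, and Johansson [1] related them in a model with random processing delay. They expressed the value through the mismatch between the estimates at the event trigger and at the controller, and showed that it reduces to a function of the ages when the trigger sees only timestamps. We ask the converse question. Once the mismatch is known, what does the age of the observation still contribute to its value?

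In our study, we first show that for decoupled plants the age can only lower the value. We then determine its effect for integrators when the price $\theta$ of a packet is large. Let $c(\tilde e)$ be the one-step cost of the mismatch $\tilde e$, let $J$ be the optimal average loss, and let $H(j)=\mathsf E(j-\tau)^+$. For a scalar integrator, an observation of age $j$ is sent, to first order, when

$$c(\tilde e)>J\max\{3,\;1+H(j)\}.$$

Ages with $H(j)<2$ thus share one first-order threshold. We prove that each such age that is a possible delay keeps a positive share of the traffic, while the share of ages with $H(j)>2$ vanishes. In dimension $n$, the constant 2 is replaced by an explicit number in $[2/n,2]$. By contrast, a trigger that sees only timestamps ends up using only the shortest delay.

Several earlier works are close to ours. Lipsa and Martins [4] proved the optimality of threshold triggering for a scalar process observed without delay. Sun *et al.* [5] solved the sampling problem for a Wiener process with random channel delay, and Wang *et al.* [6] studied the value of information under a fixed channel delay. In these works, the sample is always fresh when the decision is taken. Henningsson [7] solved the continuous-time problem for multidimensional integrators without delay, and Thelander Andrén *et al.* [8] applied this solution to output feedback. We use Henningsson's value function as a comparison function. Jiang *et al.* [9] minimized age plus transmission cost when fresh packets reach a buffer with probability $p$ per step, and found exact thresholds that increase with the age $j$ of the buffered packet. Their leading factor $1+pj$ is the counterpart of our $1+H(j)$, but their scheduler does not observe the process. Here the trigger observes both the process and a random age, and the shelf life comes from the interaction of the two.

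The remainder of the paper has four parts. Section 2 states the problem, Section 3 contains the results and proofs, Section 4 evaluates them on examples, and Section 5 concludes.

## 2 Problem Statement

Following [1], we consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_{k-\tau_k},$$

where $x_k\in\mathbb R^n$ and $w_k$ is Gaussian white noise with covariance $W\succ0$. The delays $\tau_k$ are i.i.d. and independent of the noise, with $p_j=\Pr(\tau=j)$. Their support is a finite set of nonnegative integers with minimum $d_0$ and maximum $d>d_0$.

The age of the freshest observation at the event trigger obeys $\zeta_{k+1}=\min\{\tau_{k+1},\zeta_k+1\}$. It lies in $\mathcal A=\{d_0,\dots,d\}$ after a finite start-up phase, which we omit. The output at time $k+1$ is *informative* if $\tau_{k+1}\le\zeta_k$. The trigger sends its freshest observation when $\delta_k=1$.

The controller is fixed to be the certainty-equivalent controller of [1], with stationary gain. By [1, Section 3], the estimation mismatch obeys

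$$\tilde e_{k+1}=(1-\delta_k)A\tilde e_k+\sum_{t=\zeta_{k+1}}^{\zeta_k}A^tw_{k-t}. \tag{1}$$

After removing terms that no triggering policy can affect, the long-run version of the problem in [1] is to minimize

$$\limsup_{N\to\infty}\frac1N\,\mathsf E\sum_{k<N}\big[\theta\delta_k+(1-\delta_k)c(\tilde e_k)\big],\qquad c(x)=x^\top Cx, \tag{2}$$

over causal triggering policies. Here $\theta>0$, $C=A^\top\Gamma A$, and $\Gamma=A^\top SB(B^\top SB+R)^{-1}B^\top SA$, where $S$ is the stabilizing solution of $S=Q+A^\top SA-\Gamma$ for the regulation weights $Q$ and $R$.

Throughout, we assume that $C\succ0$, so that $A$ is invertible. We also assume that the plant is *decoupled*, meaning that $A$, $W$, and $C$ are diagonal in some basis, which we adopt. Scalar plants are decoupled. So are integrators $A=I$ with arbitrary $W,C\succ0$, by simultaneous diagonalization.

We use the following notation. Let $\Sigma_{i,j}=\sum_{t=i}^jA^tW(A^t)^\top$, which is zero for $i=j+1$. Given an age $j$, let $j'=\min\{\tau,j+1\}$, and given $j'$, let $\xi\sim\mathcal N(0,\Sigma_{j',j})$. The *free chain* $(X_t,\zeta_t)$ is the evolution (1) without transmissions. Its transition operator is

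$$\mathsf Ff(x,j)=\mathsf Ef(Ax+\xi,j').$$

For real $s$, we set $H(s)=\mathsf E(s-\tau)^+$, so that $\mathsf E\min\{\tau,s\}=s-H(s)$. The function $H$ vanishes up to $d_0$ and is strictly increasing afterwards. The letter $K$ denotes constants, varying from line to line, that depend only on the plant and the delay law.

## 3 Main Results

We begin with a class of functions that dynamic programming preserves.

**Definition 1.** The class $\mathcal C$ consists of the functions $f(x)=g(x_1^2,\dots,x_n^2)$ such that $g$ is continuous on $\mathbb R_+^n$, $g(0)=0$, and for every $s\in\mathbb R^n_+$ the increment $g(q+s)-g(q)$ is nonnegative and nonincreasing in each coordinate of $q$.

For a diagonal matrix $\Sigma\succeq0$ and $z\sim\mathcal N(0,\Sigma)$, let $\mathsf G_\Sigma f(x)=\mathsf E[f(x+z)-f(z)]$.

**Lemma 1.** *The class $\mathcal C$ is a convex cone that contains $c$. It is closed under uniform limits, under $f\mapsto f(A\,\cdot)$, and under $f\mapsto\min\{\theta,f\}$. If $f\in\mathcal C$ is bounded and $0\preceq\Sigma\preceq\Sigma'$ are diagonal, then $\mathsf G_\Sigma f\in\mathcal C$ and $\mathsf G_{\Sigma'}f\le\mathsf G_\Sigma f\le f$.*

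*Proof.* The increment of $\min\{\theta,g\}$ equals $\min\{g(q+s)-g(q),(\theta-g(q))^+\}$, which is nonnegative and nonincreasing in $q$. The other closure properties are immediate.

For a scalar $z\sim\mathcal N(0,\sigma^2)$, the classical noncentral chi-square transform is

$$\mathsf Ee^{-s(\sqrt q+z)^2}=(1+2\sigma^2s)^{-1/2}\exp\Big(-\frac{qs}{1+2\sigma^2s}\Big).$$

Hence $(\sqrt q+z)^2$ has the law of $z^2+\Pi(q)$, where $\Pi$ is an independent compound Poisson process with rate $1/(2\sigma^2)$ and exponential jumps of mean $2\sigma^2$. For $\sigma=0$, take $\Pi(q)=q$. In both cases $\mathsf E\Pi(q)=q$. Applying this independently in each coordinate, with $q=(x_l^2)_l$ and $U=(z_l^2)_l$, gives

$$\mathsf G_\Sigma f(x)=\mathsf E\big[g(U+\Pi(q))-g(U)\big].$$

The increment from $q$ to $q+s$ is $\mathsf E[g(U+\Pi(q)+\Pi'(s))-g(U+\Pi(q))]$, with $\Pi'$ an independent copy of $\Pi$. It is nonnegative and nonincreasing in $q$, so $\mathsf G_\Sigma f\in\mathcal C$.

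Moreover, $\mathsf G_\Sigma f(x)\le\mathsf Eg(\Pi(q))\le g(q)$. The first step uses the decreasing increments. The second is Jensen's inequality applied one coordinate at a time, since $g$ is concave in each coordinate. Finally, $\mathsf G_{\Sigma'}f=\mathsf G_{\Sigma'-\Sigma}\mathsf G_\Sigma f\le\mathsf G_\Sigma f$. ∎

Next, we solve the optimality equation by the standard span-contraction argument [10].

**Lemma 2.** *There are a constant $J$ and a bounded function $h$ with*

$$J+h(x,j)=\min\{\theta+\mathsf Fh(0,j),\;c(x)+\mathsf Fh(x,j)\}, \tag{3}$$

*such that each $D_j=h(\cdot,j)-h(0,j)$ belongs to $\mathcal C$ and is at most $\theta$. Such an $h$ is unique up to an additive constant. The minimum of (2) is $J$, and it is attained by transmitting whenever the first term in (3) is a minimizer. The resulting chain is uniformly ergodic.*

*Proof.* Let $\mathcal H$ be the set of functions $h$ whose $D_j$ have the stated properties, and let $\mathsf Mh$ be the right side of (3). Then

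$$\mathsf Mh(x,j)-\mathsf Mh(0,j)=\min\big\{\theta,\;c(x)+\mathsf E[\mathsf G_{\Sigma_{j',j}}D_{j'}(Ax)]\big\}.$$

By Lemma 1, $\mathsf M$ maps $\mathcal H$ into itself, and each minimizing rule transmits whenever $c(x)\ge\theta$.

Since $\Sigma_{d_0,j}\succ0$, there is an $\alpha>0$ such that, from any state and under either decision, the next state has age $d_0$ and satisfies $c(x)\ge\theta$ with probability at least $\alpha$. Hence the product of the kernels of any two minimizing rules dominates $\alpha$ times the one-step law of the free chain from $(0,d_0)$.

The difference $\mathsf M^2h_1-\mathsf M^2h_2$ lies between two such products applied to $h_1-h_2$. Therefore $\mathsf M^2$ contracts the span seminorm by the factor $1-\alpha$. As $\mathcal H$ is complete modulo constants, $\mathsf M$ has a unique fixed point modulo constants. Optimality follows by telescoping (3), because $h$ is bounded. The same minorization gives uniform ergodicity. ∎

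**Definition 2.** The value of information at mismatch $x$ and age $j$ is the second term in (3) minus the first:

$$\operatorname{VoI}(x,j)=c(x)-\theta+\mathsf E\big[\mathsf G_{\Sigma_{j',j}}D_{j'}(Ax)\big]. \tag{4}$$

The *share* $\nu_\theta(j)$ is the long-run fraction of the transmissions of the optimal trigger $\delta_k=\mathbf 1\{\operatorname{VoI}(\tilde e_k,\zeta_k)\ge0\}$ that occur at age $j$.

This is the stationary form of the value of information in [1]. It is nondecreasing in each $|x_l|$, and it satisfies $c-\theta\le\operatorname{VoI}\le c$ and $D_j=\theta+\min\{0,\operatorname{VoI}(\cdot,j)\}$. With $\kappa_j=h(0,j)+\theta$, we can write

$$h=\min\{\kappa_j,\;c-J+\mathsf Fh\},\qquad\operatorname{VoI}=c-J+\mathsf Fh-\kappa_j. \tag{5}$$

Let $T$ be the first time at which the free chain has $\operatorname{VoI}\ge0$. By the proof of Lemma 2, $T$ has a geometric tail. The ages at successive transmissions form a Markov chain with transition probabilities $\Pr_{(0,i)}(\zeta_T=j)$, and $\nu_\theta$ is invariant for it. Hence

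$$\min_i{\Pr}_{(0,i)}(\zeta_T=j)\le\nu_\theta(j)\le\max_i{\Pr}_{(0,i)}(\zeta_T=j). \tag{6}$$

The next lemma shows that each unit of age in a transmitted packet costs $J$, up to an error that is bounded uniformly in the price.

**Lemma 3.** *The additive constant in $h$ can be chosen so that $Jj\le\kappa_j\le Jj+K$ for all $j\in\mathcal A$ and $\theta>0$.*

*Proof.* By (5), $h=\tilde c-J+\mathsf Fh$ with $\tilde c=c-\operatorname{VoI}^+\in[0,c]$. Iterating $m=2d-j$ times from $(0,j)$ gives

$$h(0,j)=Jj-2dJ+\mathsf Eh(X_m,\zeta_m)+\mathsf E\sum_{t<m}\tilde c(X_t,\zeta_t).$$

By induction, given the delays, $X_t\sim\mathcal N(0,\Sigma_{\zeta_t,j+t-1})$. In particular, $X_m\sim\mathcal N(0,\Sigma_{\zeta_m,2d-1})$. Since $m\ge d$, we also have $\zeta_m=\min_{0\le l<d}(\tau_{m-l}+l)$. Thus the law of $(X_m,\zeta_m)$ does not depend on $j$. The last term lies between $0$ and $2d\operatorname{tr}(C\Sigma_{0,2d-1})$. ∎

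We keep this normalization from now on. The next two lemmas concern $A=I$. Let $P\succ0$ be the unique solution of

$$C=4PWP+\beta P,\qquad\beta=2\operatorname{tr}(PW).$$

Existence and uniqueness are given in [8, Theorems 3 and 4], where the matrix is $2P$. We write $\|x\|_P^2=x^\top Px$, and denote the extreme eigenvalues of $PW$ by $\mu_{\min}$ and $\mu_{\max}$.

Let $Z$ be a Brownian motion with covariance $W$, independent of the delays. The free chain from $(x,j)$ can be realized as $X_t=x+Z_{t+j-\zeta_t}$. For a function $f$ on $\mathbb R^n$, put $\bar f(x,j)=\mathsf Ef(x+Z_j)$. Since $\xi$ has covariance $(j+1-j')W$,

$$\mathsf F\bar f(x,j)=\mathsf Ef(x+Z_{j+1}). \tag{7}$$

**Lemma 4.** *Let $A=I$, and let $\sigma_\ell$ be the first time at which $\|X_t\|_P\ge\ell$. For every $\ell$ and every initial state, $\sigma_\ell$ has finite mean and*

$$\mathsf E\sum_{t<\sigma_\ell}e^{\|X_t\|_P-\ell}\le K.$$

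*If $\|X_0\|_P<\ell$, then $\Pr(\|X_{\sigma_\ell}\|_P\ge\ell+s)\le Ke^{-s}$ for all $s\ge0$.*

*Proof.* Let $f(x)=e^{\|x\|_P-\ell-s_0}$, with $s_0$ to be chosen. For any $z$, take $y$ with $\|y\|_P=1$ and $y^\top Pz=\|z\|_P$. Then $\|z+Z_1\|_P\ge\|z\|_P+y^\top PZ_1$, and the last term has variance at least $\mu_{\min}$. Hence $\mathsf Ef(z+Z_1)\ge(1+2\varepsilon_0)f(z)$, where $1+2\varepsilon_0=e^{\mu_{\min}/2}$.

The function $\psi=\min\{1,f\}$ satisfies $f-f^2\le\psi\le f$. By (7),

$$\mathsf F\bar\psi-\bar\psi\ge2\varepsilon_0f-Kf^2.$$

For a large constant $s_0$, the right side is at least $\varepsilon_0f$ on $\{\|x\|_P<\ell\}$. Summing up to $\sigma_\ell$ and using $0\le\bar\psi\le1$ gives the first bound, and with it $\mathsf E\sigma_\ell<\infty$. The probability in the second claim is at most $e^{-s}\,\mathsf E\sum_{t<\sigma_\ell}e^{\|X_{t+1}\|_P-\ell}\le Ke^{-s}$. ∎

Let $\phi_\rho(x)=\big((\rho-\|x\|_P^2)^+\big)^2$. The function $-\phi_{\sqrt\theta}$ is the continuous-time value function of [7].

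**Lemma 5.** *Let $A=I$. As $\theta\to\infty$, uniformly in $(x,j)$,*

$$J=\beta\sqrt\theta+O(1),\qquad h(x,j)=-\phi_{\sqrt\theta}(x)+O(\sqrt\theta).$$

*Proof.* The function $\phi_\rho$ has a Lipschitz gradient, and almost everywhere

$$\tfrac12\operatorname{tr}(W\nabla^2\phi_\rho)=(c-\beta\rho)\,\mathbf 1\{\|x\|_P^2<\rho\}.$$

The derivative of $s\mapsto\mathsf E\phi_\rho(x+Z_s)$ is the expectation of this function at $x+Z_s$. In particular, $|\bar\phi_\rho-\phi_\rho|\le K\rho$.

Outside the ellipsoid $\{\|x\|_P^2<\rho\}$, the function $c-\beta\rho$ is nonnegative, and for $\rho\ge1$ it is at most $K\rho e^{\|x\|_P-\sqrt\rho}$. We integrate over $s\in[j,j+1]$, using (7) and $\mathsf Ec(x+Z_s)=c(x)+s\operatorname{tr}(CW)$. This gives

$$c-\beta\rho-K\rho e^{\|x\|_P-\sqrt\rho}\;\le\;\mathsf F\bar\phi_\rho-\bar\phi_\rho\;\le\;c-\beta\rho+K_1, \tag{8}$$

where $K_1=(d+1)\operatorname{tr}(CW)$. Only the left inequality needs $\rho\ge1$.

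For a lower bound on $h$, take $\rho_+=(J+K_1+1)/\beta$ and $G=h+\bar\phi_{\rho_+}$. Wherever $G<0$, we have $h<0\le\kappa_j$, and so $h=c-J+\mathsf Fh$. At such a point, (8) gives $G\ge\mathsf FG+1\ge\inf G+1$. Since $G$ is bounded, this forces $\inf G\ge0$. At $x=0$ we obtain $\theta\le\rho_+^2+Jd+K$, so $J\to\infty$.

For an upper bound, take $\rho=J/\beta$ and $G=h+\bar\phi_\rho$. By (5) and (8), $G\le\mathsf FG+K\rho e^{\|x\|_P-\sqrt\rho}$. Outside the ellipsoid, $G\le\kappa_j+K\rho\le K\rho$. Stopping the free chain at $\sigma_{\sqrt\rho}$ and applying Lemma 4, we get $G\le K\rho$ everywhere.

Since $|\phi_\rho-\phi_{\rho'}|\le|\rho^2-\rho'^2|$, the two bounds give $h=-\phi_\rho+O(\rho)$. At $x=0$, this reads $\theta=\rho^2+O(\rho)$. Hence $\rho=\sqrt\theta+O(1)$, and both claims follow. ∎

We now turn to the theorems. The first needs no large-price limit.

**Theorem 1.** *For a decoupled plant, the following hold.*

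1. *$\operatorname{VoI}(x,j+1)\le\operatorname{VoI}(x,j)$ for all $x$, $d_0\le j<d$, and $\theta>0$.*
2. *If the spectral radius of $A$ is at most one, the optimal trigger transmits only when an informative observation arrives.*
3. *If the spectral radius exceeds one, there is a two-point delay law such that, for all small $\theta$, the optimal trigger withholds an observation and sends it one step later with positive stationary probability.*

*Proof.* We prove the first claim by downward induction on $j$, using the same $\tau$ in (4) for both ages. If $\tau\le j+1$, the next age is $\tau$ in both cases. Since $\Sigma_{\tau,j+1}\succeq\Sigma_{\tau,j}$, Lemma 1 orders the two terms. This settles $j=d-1$. If $\tau\ge j+2$, the two terms are $D_{j+2}(Ax)$ and $D_{j+1}(Ax)$, which the induction hypothesis orders.

For the second claim, suppose that the output at time $k+1$ is not informative. If $\delta_k=1$, then $\tilde e_{k+1}=0$ and the value is $-\theta$. If $\delta_k=0$, the value is

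$$\operatorname{VoI}(A\tilde e_k,\zeta_k+1)\le\operatorname{VoI}(\tilde e_k,\zeta_k)<0.$$

For the third claim, scale an unstable eigenvector $y$ and choose $d\ge2$ so that

$$c(y)<\tfrac12,\qquad c(A^jy)>\tfrac12\ \ (1\le j<d),\qquad c(A^dy)>1.$$

These inequalities persist on a compact neighborhood $\mathcal Y$ of $y$. Let $p_0=p_d=\frac12$ and $x\in\sqrt\theta\,\mathcal Y$. Then $\operatorname{VoI}(A^dx,d)>0$. Downward induction in (4) gives $\operatorname{VoI}(A^jx,j)\ge c(A^jx)-\theta/2>0$ for $1\le j<d$.

On the other hand, $D_0=\theta$ on $\{c\ge\theta\}$, so $\mathsf G_WD_0\le\theta\Pr(c(w_0)<\theta)=o(\theta)$ as $\theta\to0$. Hence $\operatorname{VoI}(x,0)\le c(x)-\theta/2+o(\theta)<0$. The set $\sqrt\theta\,\mathcal Y\times\{0\}$ can be reached in one step from every state. From there, the chain moves to $(Ax,1)$ with probability $\frac12$, and the withheld observation is sent. ∎

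Theorem 1 gives the direction in which the age acts. The next theorem gives the size of the effect for integrators.

**Theorem 2.** *Let $A=I$ and $b=\theta^{1/4}$.*

1. *There is a constant $K_0$ such that, for all large $\theta$ and all $j$, $\operatorname{VoI}(x,j)<0$ whenever $\|x\|_P\le b-K_0$.*
2. *Suppose that, along a sequence $\theta\to\infty$, we have $\|x_\theta\|_P-b\to\infty$ and $c(x_\theta)/J\to r<\infty$. Then $r>1$. With $v$ the unique solution of $H(v)=r-1$,*

$$\frac{\operatorname{VoI}(x_\theta,j)}{J}\longrightarrow\begin{cases}v-j,&j\ge v-1,\\ r-H(j+1),&j<v-1.\end{cases} \tag{9}$$

*The limit has the sign of $r-1-H(j)$.*

*Proof.* For $\|x\|_P\le b$, Lemma 5 gives

$$\min\{0,\operatorname{VoI}\}=h-\kappa_j\le-b^2(b-\|x\|_P)^2+Kb^2,$$

which proves the first claim.

For the second claim, $c(x)\ge(\beta+4\mu_{\min})\|x\|_P^2$ gives $r>1$. For each fixed $z$, we have $c(x_\theta+z)/J\to r$, and eventually $\phi_{b^2}(x_\theta+z)=0$. By Lemma 5, the numbers

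$$\overline\omega_j=\sup_z\limsup_\theta\frac{h(x_\theta+z,j)}J,\qquad\underline\omega_j=\inf_z\liminf_\theta\frac{h(x_\theta+z,j)}J$$

are therefore finite. Once $\|x_\theta\|_P\ge b$, we also have $\phi_{b^2}(x_\theta+z)\le4b^2\|z\|_P^2$, and so $|h(x_\theta+z,j)|\le KJ(1+\|z\|_P^2)$ for all $z$. Fatou's lemma, (5), and Lemma 3 then give

$$\overline\omega_j\le\min\{j,\;r-1+\mathsf E\overline\omega_{j'}\},\qquad\underline\omega_j\ge\min\{j,\;r-1+\mathsf E\underline\omega_{j'}\}. \tag{10}$$

Any solution $\omega$ of the first inequality lies below any solution $\omega^*$ of the second. To see this, suppose that $\omega-\omega^*$ has a positive maximum, attained on a set $\mathcal M$. For $j\in\mathcal M$, we have $\omega^*_j<\omega_j\le j$. Hence

$$\omega_j^*\ge r-1+\mathsf E\omega^*_{j'},\qquad\omega_j\le r-1+\mathsf E\omega_{j'}.$$

Subtracting shows that $j'\in\mathcal M$ almost surely. The left inequality then fails at a minimizer of $\omega^*$ on $\mathcal M$, because $r>1$.

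Now take $\omega_j=\min\{j,v\}$. If $j\ge v-1$, then $r-1+\mathsf E\omega_{j'}=H(v)+\mathsf E\min\{\tau,v\}=v$. If $j<v-1$, the same expression equals $j+r-H(j+1)\ge j+1$. So $\omega$ satisfies (10) with equality, and $\overline\omega\le\omega\le\underline\omega$. Thus $h(x_\theta+z,j)/J\to\omega_j$ for every $z$. Dominated convergence in (5) gives (9), whose sign is that of $v-j$. ∎

Theorem 2 says that, in the coordinates $y=x/b$, the silence region at age $j$ tends to the union of two ellipsoids:

$$\{y^\top Py<1\}\;\cup\;\{y^\top Cy<\beta(1+H(j))\}. \tag{11}$$

The first is the delay-free region of [7]. In the part of the second that lies outside the first, the trigger waits for a fresher observation. Accordingly, $H(v)=r-1$ is the reservation equation of sequential search [11], with the delays as offers and $r-1$ as the cost of one more draw.

We can now identify the ages that are actually transmitted. Let

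$$\chi=\frac{2\mu_{\max}}{\operatorname{tr}(PW)}\in\Big[\frac2n,\,2\Big],$$

so that the maximum of $c$ on $\{\|y\|_P=1\}$ is $\beta(1+\chi)$.

**Theorem 3.** *Let $A=I$ and $j\in\mathcal A$. If $p_j=0$, then $\nu_\theta(j)=0$ for every $\theta$. If $p_j>0$, then*

$$H(j)>\chi\ \Rightarrow\ \lim_{\theta\to\infty}\nu_\theta(j)=0,\qquad H(j)<\chi\ \Rightarrow\ \liminf_{\theta\to\infty}\nu_\theta(j)>0.$$

*Proof.* The case $p_j=0$ follows from the second claim of Theorem 1. For the rest, by (6), it suffices to study the free chain from $(0,i)$. Passing to subsequences in Theorem 2 gives the following uniform statement.

(∗) For every $\varepsilon>0$ there is an $L$ such that $\operatorname{VoI}(x,j)$ has the sign of $c(x)/J-1-H(j)$ whenever the latter has modulus at least $\varepsilon$, $\theta\ge L$, and $b+L\le\|x\|_P\le2b$.

Suppose that $H(j)>\chi$. Choose $\varepsilon\in(0,\frac13)$ with $(1+3\varepsilon)^2(1+\chi)<1+H(j)$. For large $\theta$, (∗) gives $\operatorname{VoI}(\cdot,j)<0$ on $\{\|x\|_P=(1+3\varepsilon)b\}$, and by monotonicity also inside it. It also gives $\operatorname{VoI}(\cdot,d_0)>0$ on the shell $(1+\varepsilon)b\le\|x\|_P\le(1+3\varepsilon)b$.

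Let $\sigma=\sigma_{(1+2\varepsilon)b}$, and let $\sigma'$ be the first later time with delay $d_0$. The overshoot at $\sigma$ has bounded mean by Lemma 4. So does the length of the path between $\sigma$ and $\sigma'$, since $\sigma'-\sigma$ is geometric. With probability tending to one, the chain therefore stays in the shell during $[\sigma,\sigma']$. On that event, $T\le\sigma'$ and $\|X_T\|_P\le(1+3\varepsilon)b$, so $\zeta_T\ne j$.

Suppose next that $H(j)<\chi$. Let $y_0$ maximize $c$ on $\{\|y\|_P=1\}$. Choose $\varepsilon\in(0,\frac13)$ so that $c(y)/\beta>1+H(j)+2\varepsilon$ whenever $\|y-y_0\|_P\le4\varepsilon$, and take $L$ from (∗). By Brownian scaling and the full support of Wiener measure, the event

$$\mathcal E=\big\{\|Z_{b^2t}/b-ty_0\|_P<\varepsilon\ \text{ for }0\le t\le2\big\}$$

has a probability $\alpha>0$ that does not depend on $b$. Choose $s$ so that the overshoot bound in Lemma 4 is at most $\alpha/2$, and let $\sigma=\sigma_{b-K_0-s}$.

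The Brownian clock of the free chain tends to infinity, and advances by at most $d+1$ per step. On $\mathcal E$, for large $b$, we thus have $X_\sigma=Z_{b^2t}$ for some $t\le2$. With probability at least $\alpha/2$, it follows that

$$b-K_0-s\le\|X_\sigma\|_P<b-K_0,\qquad\|X_\sigma/b-y_0\|_P\le3\varepsilon.$$

In that case $T>\sigma$, by the first claim of Theorem 2.

Now require the next $d-\zeta_\sigma$ delays to equal $d$. The mismatch stays fixed, and the age reaches $d$. Then require the following delay to equal $j$, and the new mismatch to fall within $P$-distance one of $(b+L+1)X_\sigma/\|X_\sigma\|_P$. This needs a jump of bounded length from a Gaussian vector with covariance $(d+1-j)W$. The conditional probability of all these requirements is therefore bounded below independently of $\theta$. By (∗), the first transmission then occurs at age $j$. ∎

Theorem 3 identifies $H^{-1}(\chi)$ as the shelf life of an observation. In dimension one $\chi=2$, so the shelf life depends only on the delay law. The next theorem treats stable and unstable scalar plants.

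**Theorem 4.** *Let $n=1$, $A=a$, and $\theta\to\infty$. If $0<|a|<1$, then $\nu_\theta(d_0)\to1$. If $|a|>1$, then $\liminf\nu_\theta(j)>0$ for every $j$ with $p_j>0$.*

*Proof.* Given the delays, the free chain from $(x,j)$ satisfies

$$X_t\sim\mathcal N(a^tx,\;\Sigma_{\zeta_t,j+t-1}). \tag{12}$$

*Stable case.* Put $C_\infty=C/(1-a^2)$ and $b_0=\sqrt{\theta/C_\infty}$. By (4) and Lemma 1,

$$D_j(x)\le\theta+\operatorname{VoI}(x,j)\le Cx^2+\max_iD_i(ax).$$

Iterating and using continuity at zero gives $D_j(x)\le\theta+\operatorname{VoI}(x,j)\le C_\infty x^2$. So a transmission requires $|x|\ge b_0$.

Being nondecreasing and concave in $x^2$, each $D_j$ is then $C_\infty$-Lipschitz in $x^2$. With $\underline D=\min_jD_j$, (4) yields

$$\theta+\operatorname{VoI}(x,j)\ge Cx^2+\underline D(ax)-K(1+|x|).$$

For $|x|\le b_0$, the left side equals $D_j(x)$. Iterating any fixed number of times shows that $\underline D(ab_0)\ge a^2\theta-o(\theta)$. One more application, together with monotonicity, shows that for each $\varepsilon>0$ and large $\theta$ the trigger transmits whenever $|x|\ge(1+\varepsilon)b_0$.

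Let $s_j=Wa^{2j}/(1-a^2)$. After the first transmission, a mismatch $\tilde e_k$ at age $j$ is a partial sum of $\sum_{t\ge j}a^tw_{k-1-t}$. By Doob's maximal inequality, transmissions at age $j$ have rate at most $2e^{-b_0^2/(2s_j)}$.

On the other hand, by (12) with $\tau_l=d_0$, every block of $l+1$ steps contains a transmission with probability at least

$$p_{d_0}\Pr\big(\mathcal N(0,\,s_{d_0}(1-a^{2l}))\ge(1+\varepsilon)b_0\big).$$

Choose $\varepsilon$ and $l$ with $a^2(1+\varepsilon)^2<1-a^{2l}$. For $j>d_0$ we have $s_j\le a^2s_{d_0}$, so the ratio of the rate at age $j$ to the total rate tends to zero.

*Unstable case.* Let $\Lambda(x,j)=\sum_{t\ge0}\Pr_{(x,j)}(c(X_t)<J)$. By (5),

$$h=\mathsf E\Big[\sum_{t<T}(c(X_t)-J)+\kappa_{\zeta_T}\Big]\ge-J\Lambda.$$

The variance in (12) is at most $Ka^{2t}$, and for $t>d$ it is at least $a^{2t}/K$. The $t$-th term of $\Lambda$ is therefore at most $K\sqrt J|a|^{-t}$ for $t>d$, and $\Lambda\le K\log(2+J)$. Since $\theta=\kappa_j-h(0,j)$, it follows that $J\to\infty$.

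If $c(x)\ge4J$, each term of $\Lambda$ is also at most $2e^{-J/K}$. For large $\theta$, this gives $\Lambda(x,j)\le1$, and hence $\mathsf Fh(x,j)\ge-J$. By (5) and Lemma 3, the trigger then transmits whenever $|x|\ge b_2=\sqrt{(d+4)J/C}$. In the other direction, $h(\cdot,i)\le\kappa_i$ gives

$$\operatorname{VoI}(x,j)\le c(x)-JH(j+1)+K.$$

As $H(j+1)\ge p_{d_0}$, the trigger is silent for $|x|\le b_1=\sqrt{p_{d_0}J/(2C)}$.

Start from $(0,i)$, and let $\sigma$ be the first time at which $|X_t|\ge\ell=b_1/(2|a|)^{d+2}$. Then $\mathsf E\sigma\le K\log(2+J)$, and so $\Pr(|X_\sigma|>2|a|\ell)\le K\,\mathsf E\sigma/\ell^2\to0$.

Fix $l>d$ with $((1+|a|)/2)^l\ge b_2/\ell$, a ratio that does not depend on $\theta$. With probability bounded below, the next $l$ delays all equal $j$ and the next $l$ noise terms have modulus at most one. For large $\theta$, each of these steps multiplies $|X|$ by a factor between $(1+|a|)/2$ and $2|a|$. The trigger is thus silent for the first $d$ steps, by which time the age has settled at $j$, and it transmits by step $l$. The claim follows from (6). ∎

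Finally, we compare Theorem 3 with the restricted information structure of [1], in which the trigger sees timestamps instead of observations. For $A=I$, the cost $c(\tilde e_k)$ in (2) is then replaced by $\gamma(\eta_k-\zeta_k)$, where $\eta_k$ is the age at the controller and $\gamma=\operatorname{tr}(CW)$ [1, Theorem 2].

**Theorem 5.** *Let $A=I$, and consider an average-optimal policy under the restricted information structure, started with a transmission. Let $M_N$ count its transmissions before time $N$, and let $M_N^+$ count those at ages above $d_0$. Then, as $\theta\to\infty$,*

$$\limsup_{N\to\infty}\frac{\mathsf EM_N^+}{\mathsf EM_N}=O(\theta^{-1/2}).$$

*Proof.* Add the policy-independent term $\gamma\zeta_k$ to each stage, and cut $[0,N)$ at the transmissions. Let $Y_*=\sqrt{2\theta/\gamma}$. A cycle of length $Y$ that starts with a transmission at age $j$ costs

$$\theta+\gamma Yj+\tfrac\gamma2Y(Y-1)=\gamma Y\big(Y_*+d_0-\tfrac12\big)+\gamma\Delta,$$

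where $\Delta=\frac12(Y-Y_*)^2+Y(j-d_0)$. An optimal policy therefore minimizes the expected sum of the terms $\Delta$ per unit time.

Waiting $\lceil Y_*\rceil$ steps and then sending the first observation with delay $d_0$ makes this average at most $K/Y_*$. Any cycle with $j>d_0$ has $\Delta\ge Y_*-\frac12$, so an optimal policy has $\limsup\mathsf EM_N^+/N\le K/Y_*^2$. Summing the inequality $Y\le Y_*+\frac12+\Delta$ over the cycles gives $\liminf\mathsf EM_N/N\ge1/(2Y_*)$ for large $\theta$. Dividing the two bounds proves the claim. ∎

## 4 Numerical Example

The numbers below are evaluations of the large-price formulas, not simulations. We first use the output model of [1], in which the delay is $0$ with probability $p$ and $d$ otherwise. Here $H(d)=pd$. For $n$ identical independent integrators, $\chi=2/n$. The delayed outputs therefore keep a positive share if $pd<2/n$, and lose it if $pd>2/n$.

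The example in [1] has $p=0.2$ and $d=5$, so $pd=1$. For this delay law, Theorems 3–5 give the following.

| Plant | Information structure | Share of delayed outputs as $\theta\to\infty$ |
|---|---|---|
| Scalar, $A=0.9$ | main | vanishes |
| Scalar, $A=1$ | main | stays positive |
| Scalar, $A=1$ | restricted | vanishes |
| Scalar, $A=1.1$ | main | stays positive |
| Three identical integrators | main | vanishes |

With the same delay law, take $A=W=I_2$ and $C=\operatorname{diag}(28,10)$. Then $P=\operatorname{diag}(2,1)$, $\beta=6$, and $\chi=4/3$. By (11), the limiting silence region at age 5 is

$$\{2y_1^2+y_2^2<1\}\cup\{28y_1^2+10y_2^2<12\}.$$

The semi-axes of the two ellipses are about $(0.71,\,1)$ and $(0.65,\,1.10)$. The ellipses cross, so the region is not convex.

Lastly, for a scalar integrator with delay uniform on $\{0,\dots,99\}$, we have $H(j)=j(j+1)/200$. Each delay up to 19 keeps a positive share, and the share of every longer delay vanishes.

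## 5 Conclusion

In this paper, we studied how the value of an observation depends on its own age under bounded i.i.d. processing delays. For decoupled plants, the age can only lower the value at a given mismatch, and only unstable plants can lead the trigger to send an observation that it has already withheld. For integrators at a high price, the silence region tends to a union of two ellipsoids, and the ages that keep a share of the traffic are cut off where $\mathsf E(j-\tau)^+$ crosses $\chi$. The controller was fixed throughout. We have not settled the critical case $H(j)=\chi$, nor whether the monotonicity in the age extends to plants that are not decoupled.

## References

[1] T. Soleymani, J. S. Baras, and K. H. Johansson, "Relation between value and age of information in feedback control," arXiv:2403.11926, 2024.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

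[3] T. Soleymani, J. S. Baras, and S. Hirche, "Value of information in feedback control: Quantification," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] S. Wang, Q. Liu, P. Ugo Abara, J. S. Baras, and S. Hirche, "Value of information in networked control systems subject to delay," arXiv:2104.03355, 2021.

[7] T. Henningsson, *Stochastic Event-Based Control and Estimation*. PhD thesis, Lund University, 2012.

[8] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489, 2017.

[9] Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, "Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?," arXiv:1803.08189, 2018.

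[10] O. Hernández-Lerma, *Adaptive Markov Control Processes*. Springer, 1989.

[11] J. J. McCall, "Economics of information and job search," *Quart. J. Econ.*, vol. 84, 1970.
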